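# A Bernstein–von Mises Theorem for Bayesian Envelope Models with Many Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian envelope model of Khare, Pal and Su [*Ann. Statist.* **45** (2017) 196–222] was designed to give efficient estimates and uncertainty statements even when the number of responses $r$ is comparable to the sample size $n$. We determine its posterior in this regime. We assume Gaussian errors, a fixed number of predictors, a bounded coefficient matrix, and a well-conditioned error covariance whose eigenvalues follow a density in a specified sense. The prior is the rotation invariant one with fixed hyperparameters. We prove that the posterior of the coefficients merges, in quadratic Wasserstein distance, with an explicit Gaussian law. It also merges with the posterior of an oracle who knows all parameters up to a rotation of the responses. The envelope assumption need not be true: it suffices that the working dimension $u$ tends to infinity with $u/r\to0$. Consequently, the posterior mean asymptotically attains the smallest risk of any orthogonally equivariant estimator, and credible balls have the correct radius. For nonvanishing signals, equivariant projection estimators remain strictly less efficient, and credible intervals have nominal coverage on average over contrasts.

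*Key words and phrases.* Envelope model, Bernstein–von Mises theorem, equivariance, matrix Bingham distribution, transportation inequality.

## 1. Introduction

### 1.1. Background

Suppose that $n$ independent observations follow the regression model
$$Y=\mu+\beta X+\varepsilon,\qquad \varepsilon\sim N_r(0,\Sigma),\qquad \beta\in\mathbb R^{r\times p}.$$
The envelope model of Cook, Li and Chiaromonte [6] postulates that
$$\beta=\Gamma\eta,\qquad \Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T, \tag{1}$$
where $O=[\Gamma\ \Gamma_0]$ is orthogonal and $\Gamma$ has $u$ columns. The smallest $u$ for which (1) holds is the *envelope dimension* of $(\beta,\Sigma)$. For a generic pair it equals $r$.

Khare, Pal and Su [15] took $\Omega$ and $\Omega_0$ to be diagonal and placed a prior on $O$, $\eta$ and the eigenvalues. They gave conditions for posterior propriety that allow $n<r$, and constructed a Gibbs sampler. They emphasized two benefits: efficiency gains when the sample is small relative to $r$, and uncertainty statements through credible sets. Their evidence for both was numerical. Classical asymptotics cannot settle the matter, because the prior does not wash out when $r/n$ stays positive. Credible sets in high dimensions can also be badly calibrated [9].

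In this paper we identify the posterior when $r/n\to c\in(0,\infty)$, under conditions (A1)–(A4) of Section 3. There are three conclusions.

First, the posterior of $\beta$ is asymptotically Gaussian. It agrees with the posterior of an oracle who knows $(\beta,\Sigma)$ up to rotation. This holds although the prior on the eigenvalues is misspecified, so that it gives exponentially small mass to spectra resembling the true one.

Second, no envelope structure is required. If $u\to\infty$ and $u/r\to0$, the conclusion holds for every bounded $\beta$. The envelope model can thus be used as a general-purpose prior for multivariate regression, without selecting $u$.

Third, the posterior mean is asymptotically optimal among equivariant estimators, and credible sets are calibrated in the senses stated in Theorem 2. The envelope maximum likelihood estimator does not share this optimality when the signal is nonvanishing.

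Later work on Bayesian envelopes includes a manifold-free parameterization [4] and variational approximations [16]. Frequentist theory with many responses has been developed under sparsity [23]. Stein estimation with unknown covariance and $r>n$ is studied in [5], with the aim of dominating the usual estimator. Priors that are uniform on eigenvectors and omit the Vandermonde factor on eigenvalues were advocated for covariance estimation in [2, 24].

Haar priors as a route to best equivariant rules appear in [14] for relevant components regression and in [25] for covariance matrices. The comparison with a symmetric oracle is borrowed from compound decision theory [11, 13]. The center of our Gaussian law applies the Efron–Morris rule [8] in blocks, as in [18]. Here the blocks consist of sample eigenvectors, in the spirit of [17]. We are not aware of an earlier limit theorem for an envelope posterior with $r$ proportional to $n$.

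Section 2 introduces the prior and the two reference distributions. Section 3 states the limit theorem, and Section 4 gives its statistical consequences. All proofs are in Section 5.

### 1.2. Notation and some standard results

We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\mathrm{KL}$ for Kullback–Leibler divergence. The quadratic Wasserstein distance based on $|\cdot|$ is $W_2$. The symbol $\lesssim$ hides constants that do not depend on $r$. The polar factor of a matrix $A$ of full column rank is $A(A^TA)^{-1/2}$. We use the following facts.

**(F1)** For probability measures $Q$ and $J$, $E_Qg\le \mathrm{KL}(Q\|J)+\log E_Je^g$. On a compact metric space, $\mathrm{KL}(Q\|J)$ is the supremum of $E_Qg-\log E_Je^g$ over continuous $g$.

**(F2)** An $a$-Lipschitz function $g$ of a standard normal vector satisfies $P(|g-Eg|>t)\le2e^{-t^2/(2a^2)}$. Hence $E\exp\{(g-Eg)^2/(4a^2)\}\le3$.

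**(F3)** For symmetric $A,A'$ and an $a$-Lipschitz real function $\phi$, $|\phi(A)-\phi(A')|\le a|A-A'|$. The ordered eigenvalue vectors of $A$ and $A'$ are within Euclidean distance $|A-A'|$ [3]. If $A,A'\succeq0$, then $|A^{1/2}-A'^{1/2}|^2$ is at most the trace norm of $A-A'$ [21].

**(F4)** The group $SO(d)$ with the Frobenius metric has Ricci curvature $(d-2)/4$ [1]. On a compact connected manifold with Ricci curvature at least $\rho>0$, the uniform law $\upsilon$ satisfies $W_2^2(\cdot,\upsilon)\le(2/\rho)\mathrm{KL}(\cdot\|\upsilon)$ [20].

**(F5)** Let $E$ be $r\times m$ with independent $N(0,\Sigma)$ columns. Suppose that $r/m\to c$ and that the spectral distribution of $\Sigma$ converges to $H$. Then the spectral distribution of $E^TE/m$ converges in probability to a law $\mathcal F(H)$, whose Stieltjes transform $s(z)$ solves $z=-1/s+c\int t(1+ts)^{-1}H(dt)$ [22].

The equation in (F5) determines the Stieltjes transform of $H$ on an open set. So $\mathcal F$ is injective.

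## 2. The prior and two reference distributions

Let $\mathbb X$ be the centered $n\times p$ design matrix, and let $\hat\beta$ be the least squares estimator. We use the rotation invariant priors of [15], that is, those with hyperparameters $\mathbf e=0$ and $\mathbf G=0$. The intercept has a flat prior, $O$ is uniform, and $(\eta,\omega)$ has density proportional to
$$\psi(\eta,\omega)\prod_{i\le u}\omega_i^{-\alpha-p/2-1}e^{-\lambda/\omega_i}\prod_{i>u}\omega_i^{-\alpha_0-1}e^{-\lambda_0/\omega_i},\qquad \psi=e^{-\operatorname{tr}(\Omega^{-1}\eta C\eta^T)/2}. \tag{2}$$
Here $\omega_1,\dots,\omega_r$ are the diagonal entries of $\Omega$ and $\Omega_0$. We drop the ordering and sign conventions of [15], which do not affect the law of $(\beta,\Sigma)$. The resulting posterior law of $\beta$ is denoted by $\Pi$.

Put $\Theta=\beta(\mathbb X^T\mathbb X)^{1/2}$ and $m=n-p-2$. An orthogonal change of coordinates in the sample space turns the centered responses into
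$$Z=\hat\beta(\mathbb X^T\mathbb X)^{1/2},\qquad z_0\in\mathbb R^r,\qquad E\in\mathbb R^{r\times m}.$$
The columns of $Z-\Theta$, $z_0$ and $E$ are independent $N(0,\Sigma)$ vectors. Let $S=EE^T$. The posterior depends only on $\mathcal D=(Z,z_0,S)$.

An orthogonal matrix $R$ acts on the parameters by $(R\beta,R\Sigma R^T)$ and on the data by $(RZ,Rz_0,RSR^T)$. An estimator is *equivariant* if it is a function of the centered responses and is multiplied by $R$ when the responses are.

**Definition 1.** Let $(\beta,\Sigma)$ be the true parameter. The *oracle posterior* $\Pi^*$ is the posterior law of the coefficient matrix when the prior is the law of $(R\beta,R\Sigma R^T)$, with $R$ uniform on the orthogonal group.

The mean $\bar\beta^*$ of $\Pi^*$ is a Bayes rule with constant risk $\mathcal R^*=E|\bar\beta^*-\beta|^2$ on the orbit of $(\beta,\Sigma)$. Hence $\mathcal R^*$ is the smallest risk at $(\beta,\Sigma)$ of any equivariant estimator, including estimators tailored to that parameter.

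Let $\ell_1\ge\dots\ge\ell_r$ be the eigenvalues of $S$, and fix an integer $1\le L\le r$. Group the indices with $\ell_j>0$ by the value of the pair $(\lceil jL/r\rceil,\lceil L\ell_j/\ell_1\rceil)$. Let the zero eigenvalues, if any, form one more group. This gives at most $2L$ *blocks* of consecutive indices. For a block $B$, let $k_B$ be its size and $P_B$ its spectral projection. A subscript $B$ on a data or parameter matrix denotes left multiplication by $P_B$. Set
$$\hat\tau_B=|P_Bz_0|^2,\qquad M_B=\big(I_p-\hat\tau_B(Z_B^TZ_B)^{-1}\big)_+ .$$
The second formula means that $x\mapsto(1-\hat\tau_B/x)_+$, with value $0$ at $x=0$, is applied to $Z_B^TZ_B$.

**Definition 2.** Given the data, let $G$ be an $r\times p$ standard normal matrix. The Gaussian law $\mathcal N_L$ is the law of $\beta$ defined by
$$\beta(\mathbb X^T\mathbb X)^{1/2}=\sum_B\Big\{Z_BM_B+(\hat\tau_B/k_B)^{1/2}P_BGM_B^{1/2}\Big\}. \tag{3}$$

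## 3. The limiting posterior distribution

We consider a sequence of problems with $r\to\infty$. Let $h_r$ be the histogram density of the eigenvalues of the true $\Sigma$, with bins $[jr^{-2/3},(j+1)r^{-2/3})$.

**(A1)** $p$ is fixed and $r/n\to c\in(0,\infty)$. For a constant $K$, $|\beta|\le K$, and the eigenvalues of $\Sigma$ and of $\mathbb X^T\mathbb X/n$ lie in $[1/K,K]$.

**(A2)** The spectral distribution of $\Sigma$ converges to a law $H$ with a density $h$, and
$$\limsup\int h_r\log h_r\le\int h\log h<\infty.$$

**(A3)** $1\le u=o(r)$. Either $u\to\infty$, or the true envelope dimension is at most $u$ for every $r$.

**(A4)** The hyperparameters $\alpha,\alpha_0\in\mathbb R$, $\lambda,\lambda_0\ge0$ and $C\succeq0$ are fixed. Either $c<1$, or $\lambda,\lambda_0>0$.

Condition (A4) covers the flat "uniform Haar" prior of [15] when $c<1$.

Condition (A2) holds if the eigenvalues are the quantiles of a density $h$ of finite entropy on $[1/K,K]$, or almost surely if they are sampled from it. It persists when $o(r/\log r)$ eigenvalues are moved arbitrarily within $[1/K,K]$. To see this, note that a unit change in one bin count changes $\int h_r\log h_r$ by $O(\log r/r)$, and that there are $O(r^{2/3})$ bins. Averaging $h$ over bins does not increase $\int h\log h$. In the sampled case the upward bias is $O(r^{-1/3})$, and the bounded differences inequality applies.

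**Theorem 1.** *Assume* (A1)–(A4), *and let $L/\sqrt r\to\infty$ and $L/r\to0$. Then, under the true parameter,*
$$E\,W_2^2(\Pi,\Pi^*)\to0\qquad\text{and}\qquad E\,W_2^2(\Pi,\mathcal N_L)\to0 .$$

When $|\beta|$ stays away from zero, the spread of $\Pi^*$ is of order one, by Theorem 2(b). The approximation error is then negligible relative to the posterior uncertainty.

**Remark 1.** Neither half of (A3) can simply be omitted. Suppose that $c<1$, $\beta=0$ and $\liminf u/r>0$. Step 1 of Section 5.2 shows that the total posterior variance is at least of order $u/n$, whereas $\Pi^*$ is a point mass. So the theorem fails for the standard model $u=r$. If instead $u<p$ is fixed and the $p$ singular values of $\beta$ stay away from zero, it fails because $\Pi$ lives on matrices of rank at most $u$.

**Remark 2.** Condition (A2) excludes limiting spectra with atoms, such as $\Omega_0=\omega I$. We do not know whether it is needed. The theorem also does not cover unbounded eigenvalues or data-dependent hyperparameters, and it says nothing about the mixing time of the Gibbs sampler.

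The proof rests on a finite-sample inequality that applies to any invariant prior. In its statement, $W_2$ refers to laws of $\Theta$.

**Proposition 1.** *Consider a rotation invariant probability prior on $\vartheta=(\Theta,\Sigma)$, supported on $\kappa^{-1}I\preceq\Sigma\preceq K_1I$. Let $P'$ be its marginal law for $\mathcal D$, and let $\pi$ be its posterior. For any law $P$ of $\mathcal D$, put*
$$\Delta=\mathrm{KL}(P\|P')+L+\kappa r\,E_P\ell_1/L^2 .$$
*Then $E_PW_2^2(\pi,\mathcal N_L)\lesssim\Delta+\sqrt{r\Delta}$, with a constant depending only on $K_1$ and $p$.*

We need $\Delta=o(r)$. The usual prior mass argument does not give this, because the prior (2) pays a price $e^{-ar}$ for the true spectrum. We show that every spectrum compatible with the data pays the same price, up to a factor $e^{o(r)}$. The price then cancels from the posterior.

## 4. Estimation and uncertainty quantification

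Let $\bar\beta$ be the mean of $\Pi$. Write $\beta_l$ for the $l$th column of $\beta$, and fix a level $1-\zeta\in(0,1)$.

**Theorem 2.** *Assume* (A1)–(A4).

(a) *$E|\bar\beta-\beta|^2-\mathcal R^*\to0$.*

(b) *Suppose that $\liminf|\beta|>0$. Then $\liminf\mathcal R^*>0$. Every equivariant estimator $\hat P\hat\beta$, where $\hat P$ is a data-dependent orthogonal projection, satisfies*
$$\liminf\big\{E|\hat P\hat\beta-\beta|^2-E|\bar\beta-\beta|^2\big\}>0 .$$

(c) *Let $\varrho$ be the radius of the level $1-\zeta$ credible ball centered at $\bar\beta$. Then $\varrho-|\bar\beta-\beta|\to0$ in probability.*

(d) *Suppose that $\liminf|\beta_l|>0$, and let $a$ be a uniform unit vector in $\mathbb R^r$, independent of the data. The equal-tailed level $1-\zeta$ credible interval for $a^T\beta_l$ has coverage probability tending to $1-\zeta$.*

The envelope maximum likelihood estimator has the form $\hat P\hat\beta$ for every choice of dimension [6]. The simulations in [15, Section 4.3], where $r=5$, found it about as accurate as the posterior mean. Part (b) shows that the two separate when $r$ is proportional to $n$.

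By (c), enlarging the radius of a credible ball by any fixed amount gives coverage tending to one. Reducing it by any fixed amount gives coverage tending to zero. Part (d) holds at each true parameter, but it averages over contrasts, in the manner of the coverage statements for smoothing splines in [19].

## 5. Technical proofs

### 5.1. Proof of Proposition 1

Throughout this subsection, constants depend only on $K_1$ and $p$. Put
$$q=p+1,\qquad W=[Z\ z_0],\qquad N=W-[\Theta\ 0],\qquad \tau_B=\operatorname{tr}(P_B\Sigma)\le K_1k_B.$$
Call $B$ *large* if $k_B\ge4q$. For large $B$, project $N_B$ orthogonally to the columns of $\Theta_B$, and let $Q_B$ be the polar factor of the result. Define
$$d_B=|N_B-\sqrt{\tau_B}\,Q_B|\ \ (B\text{ large}),\qquad d_B=|N_B|\ \ (B\text{ small}),\qquad d^2=\sum_Bd_B^2 .$$

**Lemma 1.** *Under the sampling model with parameter $\vartheta$,*
$$E(d_B^2\mid S)\lesssim1\qquad\text{and}\qquad \log E\big(e^{d^2/(8K_1)}\mid S\big)\lesssim L.$$

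*Proof.* Given $S$, the columns of $N$ are independent $N(0,\Sigma)$ vectors. The first bound is immediate for small blocks.

For a large block, let $N'$ be the projected matrix. Its columns have a covariance matrix $\Sigma'$ with trace $\tau'\in[\tau_B-pK_1,\tau_B]$. We have $E|N_B-N'|^2\le pqK_1$ and $(\sqrt{\tau_B}-\sqrt{\tau'})^2\le pK_1$. Moreover,
$$E|N'-\sqrt{\tau'}Q_B|^2\le\frac{E|N'^TN'-\tau'I|^2}{\tau'}=\frac{q(q+1)\operatorname{tr}\Sigma'^2}{\tau'}\le q(q+1)K_1 .$$
This proves the first bound, so $E(d^2\mid S)\lesssim L$.

The polar factor of a matrix is its nearest orthonormal frame. Hence $d$ is the distance from $N$ to a set that depends only on $\vartheta$ and $S$. It is therefore a $\sqrt{K_1}$-Lipschitz function of a standard normal matrix. Apply (F2) and $d^2\le2(Ed)^2+2(d-Ed)^2$. □

For large $B$, let $\mathcal V_B$ be the orthogonal complement of the columns of $W_B$ in the range of $P_B$. Almost surely it has dimension $k_B-q$. Let
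$$\mathbb G=\prod_{B\text{ large}}SO(\mathcal V_B).$$
This group fixes $W$ and every $P_B$. We let it act on $\vartheta$, with the data held fixed. The quantities $\tau_B$ and $d_B$ are invariant under this action.

**Lemma 2.** *For large $B$ there is an $r\times p$ matrix $U_B(\vartheta)$ with columns in $\mathcal V_B$ such that $U_B(T\vartheta)=TU_B(\vartheta)$ for $T\in\mathbb G$, $\|U_B\|^2\le\tau_B$, and*
$$|\Theta_B-Z_BM_B-U_B|\lesssim d_B, \tag{4}$$
$$\big|(U_B^TU_B)^{1/2}-(\hat\tau_BM_B)^{1/2}\big|^2\lesssim\sqrt{\tau_B}\,d_B+d_B^2 . \tag{5}$$
*For small $B$, $|\Theta_B-Z_BM_B|^2+\hat\tau_B\lesssim d_B^2$.*

*Proof.* We omit the subscript $B$. For a small block, $\hat\tau\le d^2$. The singular values of $Z(I-M)$ are at most $\sqrt{\hat\tau}$, which gives the last claim.

For a large block, put $W^\circ=[\Theta\ 0]+\sqrt\tau Q$, and let $Z^\circ$ consist of its first $p$ columns. Then $|W-W^\circ|=d$ and $|\sqrt{\hat\tau}-\sqrt\tau|\le d$. Since $Q^T\Theta=0$, we have $W^{\circ T}W^\circ\succeq\tau I$ and $Z^{\circ T}Z^\circ=\Theta^T\Theta+\tau I$. Define
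$$M^\circ=I-\tau(Z^{\circ T}Z^\circ)^{-1},\qquad U^\circ=\Theta-Z^\circ M^\circ .$$
Direct multiplication gives $W^{\circ T}U^\circ=0$ and $U^{\circ T}U^\circ=\tau M^\circ\preceq\tau I$.

Let $P_W$ and $P_{W^\circ}$ project onto the column spaces of $W$ and $W^\circ$. Set $U=(I-P_W)U^\circ$, which is equivariant and has $\|U\|^2\le\tau$. The two projections have equal rank, so
$$|U^\circ-U|\le\sqrt\tau\,|P_W(I-P_{W^\circ})|=\sqrt\tau\,|(I-P_W)P_{W^\circ}|\le|W-W^\circ|=d. \tag{6}$$

The function $(x-t^2/x)_+$ is $2$-Lipschitz in each of $x,t\ge0$. The function $t^2(1-t^2/x^2)_+$ has both partial derivatives bounded by $2t$. Extend them in $x$ to an odd and an even function, respectively. Apply (F3) to the symmetric dilations $\left(\begin{smallmatrix}0&Z\\Z^T&0\end{smallmatrix}\right)$ of $Z$ and $Z^\circ$, and then change $t$ from $\sqrt\tau$ to $\sqrt{\hat\tau}$. This gives
$$|ZM-Z^\circ M^\circ|\lesssim d,\qquad|\hat\tau M-\tau M^\circ|\lesssim(\sqrt\tau+d)d .$$
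The first bound and (6) give (4). The matrix $\tau M^\circ-U^TU=U^{\circ T}P_WU^\circ$ has trace norm at most $d^2$. The second bound and the last part of (F3) now give (5). □

**Lemma 3.** *Let $\pi^\circ$ be any $\mathbb G$-invariant law of $\vartheta$. Then*
$$W_2^2(\pi,\mathcal N_L)\lesssim\mathrm{KL}(\pi\|\pi^\circ)+L+E_\pi d^2+(rE_\pi d^2)^{1/2}.$$

*Proof.* We may assume that $g=d\pi/d\pi^\circ$ exists. Draw $(\vartheta_0,T)$ from the law $g(T\vartheta_0)\,\pi^\circ(d\vartheta_0)\,dT$, where $dT$ is Haar measure on $\mathbb G$. Then $T\vartheta_0\sim\pi$. By the chain rule, the conditional law of $T$ given $\vartheta_0$ has average divergence at most $\mathrm{KL}(\pi\|\pi^\circ)$ from Haar measure.

Scale the squared metric of the factor $SO(\mathcal V_B)$ by $k_B$. Its Ricci curvature becomes $(k_B-q-2)/(4k_B)\ge1/8$. By (F4), we can couple $T$ with a Haar element $T'$, independent of $\vartheta_0$, so that
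$$E\sum_Bk_B|T_B-T_B'|^2\le16\,\mathrm{KL}(\pi\|\pi^\circ).$$
Here $T_B$ is the component of $T$ in $SO(\mathcal V_B)$. Write $U_B=U_B(\vartheta_0)$. Since $\|U_B\|^2\le K_1k_B$,
$$E\sum_B|TU_B-T'U_B|^2\lesssim\mathrm{KL}(\pi\|\pi^\circ). \tag{7}$$

Given $\vartheta_0$, the matrices $T'U_B$ are independent. They can be represented as $\tilde Q_B(U_B^TU_B)^{1/2}$, where $\tilde Q_B$ is the polar factor of the projection of a standard normal matrix $G$ onto $\mathcal V_B$. The computation in Lemma 1, with $\Sigma=I$, gives $E|\tilde Q_B-P_BG/\sqrt{k_B}|^2\lesssim1/k_B$. Also, $\hat\tau_B/k_B\lesssim1+d_B^2$. Thus (5) yields
$$E\Big(\big|T'U_B-(\hat\tau_B/k_B)^{1/2}P_BGM_B^{1/2}\big|^2\,\Big|\,\vartheta_0\Big)\lesssim1+d_B^2+\sqrt{\tau_B}\,d_B .$$
On a small block, the random term in (3) has mean square at most $p\hat\tau_B\lesssim d_B^2$.

Sum over blocks, using (4) at $T\vartheta_0$, the small block bound of Lemma 2, and (7). The proof is completed by $\sum_B\sqrt{\tau_B}\,d_B\le\sqrt{K_1r}\,d$ and $d(T\vartheta_0)=d(\vartheta_0)$. □

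The next lemma bounds the information carried by the eigenvectors within blocks. Let $\bar\ell$ be obtained from $\ell$ by averaging within each block. For $x\in\mathbb R^r$, define the logarithm of the matrix Bingham integral,
$$F(x)=\log\int\exp\{-\tfrac12\operatorname{tr}(\Sigma^{-1}V\operatorname{diag}(x)V^T)\}\,dV,$$
where $dV$ is Haar measure on the orthogonal group.

**Lemma 4.** *If $\Sigma\succeq\kappa^{-1}I$, then $F(2\ell-\bar\ell)-F(\ell)\le4\kappa r\ell_1/L^2$.*

*Proof.* The function $F$ is smooth, symmetric and convex, and its partial derivatives lie in $[-\kappa/2,0]$. Put $x=2\ell-\bar\ell$. Symmetry and convexity imply that $\partial_jF(x)=\phi(x_j)$ for a continuous nondecreasing function $\phi$ of total variation at most $\kappa/2$.

Let $w_B$ be the length of the range of the eigenvalues in $B$, so that $w_B\le w:=\ell_1/L$. If $w_B>0$, then $k_B\le2r/L$. Let $I_B$ be the smallest interval containing $\{x_j:j\in B\}$. The differences $\ell_j-\bar\ell_j$ sum to zero in each block. Convexity therefore gives
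$$F(x)-F(\ell)\le\sum_j\phi(x_j)(\ell_j-\bar\ell_j)\le\frac{2r}L\int\sum_Bw_B1_{I_B}(t)\,d\phi(t).$$
If $t\in I_B$, the eigenvalues in $B$ lie in $[t-2w,t+2w]$. The ranges of distinct blocks are disjoint, so the integrand is at most $4w$. □

We now finish the proof of Proposition 1. Let $J$ be the joint law of $(\vartheta,\mathcal D)$ under the prior. Let $Q$ be the joint law obtained by drawing $\mathcal D\sim P$ and then $\vartheta\sim\pi$. Then $\mathrm{KL}(Q\|J)=\mathrm{KL}(P\|P')=:\mathcal K$, which we may assume finite. By (F1) and Lemma 1,
$$E_Qd^2\lesssim\mathcal K+L. \tag{8}$$

With respect to a rotation invariant measure, $S$ has density
$$s_\vartheta(S)=\det(\Sigma)^{-m/2}e^{-\operatorname{tr}(\Sigma^{-1}S)/2}.$$
Let $s^\circ_\vartheta(S)$ be the average of $s_\vartheta(RSR^T)$ over the orthogonal matrices $R$ that commute with every $P_B$. Under the invariant measure, the eigenvector matrix is Haar distributed given $\ell$. Hence $s^\circ_\vartheta$ is also a probability density.

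Let $J^\circ$ be obtained from $J$ by replacing $s_\vartheta$ with $s_\vartheta^\circ$, and let $\pi^\circ$ be its posterior. The prior, the density of $W$ and $s^\circ_\vartheta(S)$ are all unchanged when $\vartheta$ is replaced by $T\vartheta$, $T\in\mathbb G$. So $\pi^\circ$ is $\mathbb G$-invariant, and the chain rule gives
$$E_P\mathrm{KL}(\pi\|\pi^\circ)\le\mathrm{KL}(Q\|J^\circ)=\mathcal K+E_Q\log(s_\vartheta/s_\vartheta^\circ).$$

Write $S=V\operatorname{diag}(\ell)V^T$. By Jensen's inequality,
$$\log(s_\vartheta/s_\vartheta^\circ)\le\xi:=-\tfrac12\operatorname{tr}\{\Sigma^{-1}V\operatorname{diag}(\ell-\bar\ell)V^T\}.$$
Under $J$, given $\vartheta$ and $\ell$, the matrix $V$ has the Bingham density whose normalizing constant is $e^{F(\ell)}$. Therefore
$$E_J(e^\xi\mid\vartheta,\ell)=e^{F(2\ell-\bar\ell)-F(\ell)}.$$
Apply (F1) to $\xi-4\kappa r\ell_1/L^2$ and use Lemma 4. We obtain
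$$E_P\mathrm{KL}(\pi\|\pi^\circ)\le2\mathcal K+4\kappa rE_P\ell_1/L^2 .$$
Insert this bound and (8) into Lemma 3. □

### 5.2. Proof of Theorem 1

From now on, $P$ denotes the law of $\mathcal D$ when the true parameter is rotated uniformly at random. The distances in Theorem 1 are invariant functions of the data. Their expectations under the true parameter therefore equal those under $P$. By passing to subsequences, we may assume that $u$ is bounded or tends to infinity.

We first show that every bounded coefficient matrix has an approximate envelope of slowly growing dimension.

**Lemma 5.** *There are an integer $u_0\le u$ with $u_0=O(\sqrt r)$, an orthonormal basis $o_1,\dots,o_r$, and an ordering $\sigma_1,\dots,\sigma_r$ of the eigenvalues of $\Sigma$ such that*
$$\operatorname{span}(\beta)\subseteq\operatorname{span}(o_1,\dots,o_{u_0}),\qquad\Big|\Sigma-\sum_i\sigma_io_io_i^T\Big|\to0 .$$

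*Proof.* If $u$ is bounded, this follows from (A3). Otherwise put $v=\min(\lfloor u/p\rfloor,\lfloor\sqrt r\rfloor)$, so that $v\to\infty$.

Divide $[1/K,K]$ into $v$ equal intervals with midpoints $t_b$. Project the columns of $\beta$ onto the spectral subspace of $\Sigma$ for the $b$th interval, and let $A_b$ be the orthogonal projection onto the span of the result. Then $A=\sum_bA_b$ is a projection of rank $u_0\le pv$ with $A\beta=\beta$. Moreover,
$$|(I-A)\Sigma A|^2\le\sum_b|(\Sigma-t_bI)A_b|^2\le pv(K/v)^2\to0 .$$
Hence $A\Sigma A+(I-A)\Sigma(I-A)$ is within $o(1)$ of $\Sigma$. Take an eigenbasis of this matrix whose first $u_0$ vectors span the range of $A$. By (F3), replacing its eigenvalues with those of $\Sigma$, in the same order, changes it by $o(1)$. □

*Step 1: truncation.* Put $\mathsf T=S+z_0z_0^T+ZZ^T$. Completing the square, as in [15, Section 5.2], gives two conditional posterior laws.

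- Given $O$, the $\omega_i$ are independent inverse Gamma variables with shapes $n/2+O(1)$. Their scales lie between $\min(\lambda,\lambda_0)+\ell_r/2$ and $\max(\lambda,\lambda_0)+\|\mathsf T\|/2$.
- Given $O$ and $\omega$, $\eta$ is matrix normal. Its mean is $\Gamma^T\hat\beta\,\mathbb X^T\mathbb X(\mathbb X^T\mathbb X+C)^{-1}$, its row covariance is $\Omega$, and its column covariance is $(\mathbb X^T\mathbb X+C)^{-1}$.

In particular, (A4) makes the posterior proper for large $r$. Standard bounds on Gaussian matrices [1] show that $\|\mathsf T\|/n$ and $|\hat\beta|$ have bounded moments of every order. They also show that both are below a fixed constant with probability tending to one. When $c<1$, $\ell_r/n$ is likewise above a positive constant.

It follows that $E_PE_\Pi|\beta|^4\lesssim1$. Next, choose a large constant $K_1\ge2K+1$. Let $\mathcal J=[1/K_1,K_1]$ if $c<1$, and $\mathcal J=(0,K_1]$ otherwise. By Gamma tail bounds and $u=o(n)$, the set
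$$\mathcal A_1=\{|\eta|\le K_1,\ \omega\in\mathcal J^r\}$$
has posterior probability tending to one in $P$-probability.

Let $\rho$ and $\rho_0$ be the two eigenvalue factors in (2), restricted to $\mathcal J$ and normalized. Let $\nu$ be the product probability under which $O$ is uniform, $\eta$ is uniform on its ball, and $\omega\sim\rho^{\otimes u}\otimes\rho_0^{\otimes(r-u)}$. On $\mathcal A_1$, the prior is proportional to $\tilde\nu=\psi\nu$, where $\psi\le1$.

For $\mathcal A\subseteq\mathcal A_1$, let $P_{\mathcal A}$ be the marginal law of the data under the prior conditioned on $\mathcal A$. Write $H_\omega$ for the empirical distribution of $\omega$. Put $D_H=\mathrm{KL}(H\|\rho_0)$, which is finite by (A2).

*Step 2: a lower bound on prior mass.* Use the basis of Lemma 5. Let $\eta^*$ have rows $o_i^T\beta$ for $i\le u_0$, and zero rows for $u_0<i\le u$. Let $\mathcal A_0$ be the set on which $O$ is arbitrary and

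- $|\eta-\eta^*|\le(u/r)^{1/2}$;
- $\omega_i$ lies in the same histogram bin as $\sigma_i$, for each $i\le u_0$;
- $(\omega_i)_{i>u_0}$ has the same bin counts as $(\sigma_i)_{i>u_0}$.

For large $r$, $\mathcal A_0\subseteq\mathcal A_1$. We claim that
$$\mathrm{KL}(P\|P_{\mathcal A_0})=o(r),\qquad\tilde\nu(\mathcal A_0)\ge e^{-rD_H-o(r)}. \tag{9}$$

Fix $(\eta,\omega)$ satisfying these conditions. Permute $o_{u_0+1},\dots,o_r$ so that the bins match, and use the resulting basis as $O$. This produces a parameter $(\beta',\Sigma')$ with $|\beta'-\beta|\to0$ and $|\Sigma'-\Sigma|\le o(1)+r^{1/2}r^{-2/3}\to0$. Both spectra lie in $[1/(2K),2K]$. The divergence between the two Gaussian sampling laws is therefore
$$O\{n(|\beta'-\beta|^2+|\Sigma'-\Sigma|^2)\}=o(r), \tag{10}$$
uniformly in $(\eta,\omega)$. By convexity of $\mathrm{KL}$, the bound survives a common uniform rotation and then an average over $(\eta,\omega)$. This proves the first part of (9).

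The condition on $\eta$ has $\nu$-probability $\{(u/r)^{1/2}/K_1\}^{up}=e^{-o(r)}$. On $\mathcal A_0$, $\psi$ is bounded below. Replacing $\rho$ by $\rho_0$ there changes the mass by a factor $e^{O(u)}$.

Let $n_b$ be the number of the $\sigma_i$ in bin $b$. Under $\rho_0^{\otimes r}$, the conditions on $\omega$ have probability at least
$$r^{-u_0}\frac{r!}{\prod_bn_b!}\prod_b\rho_0(b)^{n_b}\ge r^{-u_0}(r+1)^{-O(r^{2/3})}\exp\Big\{-\sum_bn_b\log\frac{n_b}{r\rho_0(b)}\Big\},$$
by the standard bound for multinomial types [7]. The logarithm of the density of $\rho_0$ is continuous on $[1/(2K),2K]$. So (A2) shows that the last sum is at most $rD_H+o(r)$. This proves (9).

*Step 3: a matching upper bound.* Fix $\delta\in(0,1)$. Choose $0<\epsilon\le\delta$, and if $c\ge1$ require also that $\epsilon\le\min(\lambda,\lambda_0)\delta/8$. By (F1), there is a continuous function $g$ on $[0,K_1]$ with $\int e^gd\rho_0=1$ and $\int g\,dH\ge D_H-\epsilon$. Define
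$$\mathcal A_2=\mathcal A_1\cap\Big\{\int g\,dH_\omega>D_H-2\epsilon\Big\},\qquad\mathcal A=\mathcal A_2\cap\Big\{\min_i\omega_i\ge\frac1{\delta r}\Big\}.$$
For large $r$, $\mathcal A_0\subseteq\mathcal A$. Markov's inequality applied to $\exp\sum_ig(\omega_i)$ gives
$$\tilde\nu(\mathcal A_2)\le e^{-rD_H+2\epsilon r+o(r)},\qquad\tilde\nu(\mathcal A_2\setminus\mathcal A)\le e^{-rD_H-2\epsilon r+o(r)}. \tag{11}$$
For the second bound, the set is eventually empty when $c<1$. When $c\ge1$, take a union bound over $i$, and note that $\rho$ and $\rho_0$ give mass $O(e^{-\min(\lambda,\lambda_0)/(2x)})$ to $(0,x]$.

Since $P_{\mathcal A}\ge\{\tilde\nu(\mathcal A_0)/\tilde\nu(\mathcal A)\}P_{\mathcal A_0}$, the terms $rD_H$ in (9) and (11) cancel. We obtain
$$\mathrm{KL}(P\|P_{\mathcal A})\le2\delta r+o(r). \tag{12}$$

*Step 4: the posterior concentrates on $\mathcal A$.* We use a testing argument of the kind in [10], with the concentration method of [12].

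Choose a convergence determining sequence of $1$-Lipschitz functions $g_j$ bounded by one. For laws on $[0,\infty)$, put
$$\mathsf d(F_1,F_2)=\sum_{j\ge1}2^{-j}\Big|\int g_j(\sqrt x)\,(F_1-F_2)(dx)\Big|.$$
Let $\mathsf t$ be the $\mathsf d$-distance from the spectral distribution of $E^TE/m$ to $\mathcal F(H)$. It is a function of the eigenvalues of $S$. By (F5), $\mathsf t\to0$ in $P$-probability.

There is an $a>0$ such that $E_\vartheta\mathsf t\ge2a$ for all large $r$ and all $\vartheta\in\mathcal A_1\setminus\mathcal A_2$. Otherwise, along a subsequence, $E_\vartheta\mathsf t\to0$ and $H_\omega$ converges to a law $H'$ with $\int g\,dH'\le D_H-2\epsilon$. Then $H'\ne H$, while (F5) gives $\mathcal F(H')=\mathcal F(H)$. This contradicts injectivity.

On $\mathcal A_1$, singular value perturbation shows that $\mathsf t$ is a $(\sqrt{K_1}/m)$-Lipschitz function of $\Sigma^{-1/2}E$. By (F2),
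$$\sup_{\vartheta\in\mathcal A_1\setminus\mathcal A_2}P_\vartheta(\mathsf t\le a)\le2e^{-a^2m^2/(2K_1)}. \tag{13}$$

For a set $\mathcal B$, put $\Lambda_{\mathcal B}=\int_{\mathcal B}(dP_\vartheta/dP)\,d\tilde\nu$. The positive part of a log likelihood ratio has mean at most $\mathrm{KL}+1$. Hence (9) and Markov's inequality give
$$\Lambda_{\mathcal A_0}\ge e^{-rD_H-\epsilon r}$$
with $P$-probability tending to one. By (11) and (13),
$$E_P\big(\Lambda_{\mathcal A_1\setminus\mathcal A}1_{\{\mathsf t\le a\}}\big)\le e^{-rD_H-2\epsilon r+o(r)}.$$
Therefore $\Lambda_{\mathcal A_1\setminus\mathcal A}/\Lambda_{\mathcal A_0}\to0$ in probability. Together with Step 1, this shows that the posterior probability of $\mathcal A$ tends to one.

*Step 5: conclusion.* Let $\Pi_{\mathcal A}$ be the posterior law of $\beta$ conditioned on $\mathcal A$. Step 4 and the fourth moment bound of Step 1 give $E_PW_2^2(\Pi,\Pi_{\mathcal A})\to0$.

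The prior conditioned on $\mathcal A$ is rotation invariant. Apply Proposition 1 to it with $\kappa=\delta r$ and $L_\delta=\lceil\delta^{1/3}r\rceil$. Since $E_P\ell_1\lesssim r$, (12) gives $\Delta\lesssim\delta^{1/3}r$ for large $r$.

Apply the proposition also to the oracle prior, for which $P'=P$ and $\kappa=K$. This gives the same bound. Passing from $\Theta$ to $\beta$ multiplies squared distances by $O(1/n)$. By the triangle inequality,
$$\limsup E_PW_2^2(\Pi,\Pi^*)\lesssim\delta^{1/6},$$
with a constant independent of $\delta$. Letting $\delta\to0$ proves the first assertion.

For $L$ as in the theorem, the oracle prior has $\Delta\lesssim L+r^2/L^2=o(r)$. Hence $E_PW_2^2(\Pi^*,\mathcal N_L)\to0$, and the second assertion follows. □

### 5.3. Proof of Theorem 2

We work under the joint law in which the true parameter is uniformly rotated. By equivariance, this changes none of the risks or probabilities in the theorem. Given the data, the true $\beta$ now has law $\Pi^*$.

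**Lemma 6.** *Suppose that $|\beta_l|\ge b>0$. For any estimator $\tilde\beta_l$ and any $0<\epsilon<b/2$,*
$$\limsup P(|\tilde\beta_l-\beta_l|\le\epsilon)\lesssim\frac1{\log\{b/(2\epsilon)\}}.$$

*Proof.* The vector $\beta_l$ is uniform on a sphere, and any two of its values are related by a reflection. A reflection changes $\beta$ and $\Sigma$ by $O(1)$ in Frobenius norm. By the Gaussian bound used in (10) and convexity, the conditional laws of the data given two values of $\beta_l$ have divergence $O(n)$. So the mutual information between $\beta_l$ and the data is $O(n)$.

A ball of radius $\epsilon$ contains at most a fraction $(2\epsilon/b)^{r-1}$ of the sphere. Fano's inequality bounds the probability by $\{O(n)+\log2\}/[(r-1)\log\{b/(2\epsilon)\}]$. □

(a) Since $\bar\beta^*$ is the conditional mean of $\beta$,
$$E|\bar\beta-\beta|^2-\mathcal R^*=E|\bar\beta-\bar\beta^*|^2\le EW_2^2(\Pi,\Pi^*)\to0 .$$

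(b) Lemma 6, applied to the longest column of $\beta$, gives $\liminf\mathcal R^*>0$. We have $E\langle\beta,\hat\beta-\beta\rangle=0$, and $\beta-\bar\beta^*$ is orthogonal to every square integrable function of the data. Hence
$$E\langle\bar\beta^*,\hat\beta-\bar\beta^*\rangle=E|\beta|^2-E|\bar\beta^*|^2=\mathcal R^*.$$
Put $t^2=E|\hat\beta|^2/4$, which is bounded. The last identity says that $E|\bar\beta^*-\hat\beta/2|^2=t^2-\mathcal R^*$. On the other hand, $|\hat P\hat\beta-\hat\beta/2|=|\hat\beta|/2$ for every orthogonal projection $\hat P$. The triangle inequality in $L^2$ gives
$$E|\hat P\hat\beta-\beta|^2-\mathcal R^*=E|\hat P\hat\beta-\bar\beta^*|^2\ge\big(t-\sqrt{t^2-\mathcal R^*}\big)^2\ge\frac{(\mathcal R^*)^2}{4t^2}.$$
Combine this with (a).

(c) Take $L=\lceil r^{2/3}\rceil$, and let $\Xi$ be the covariance matrix of $\mathcal N_L$. Since $E(\hat\tau_B^2\mid S)\le3K^2k_B^2$,
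$$E\operatorname{tr}\Xi^2\lesssim n^{-2}E\sum_B\hat\tau_B^2/k_B\lesssim r/n^2\to0 .$$
Under $\mathcal N_L$, the squared distance from the mean has expectation $\operatorname{tr}\Xi$ and variance $2\operatorname{tr}\Xi^2$. By Theorem 1, the distance from $\bar\beta$ therefore concentrates at $(\operatorname{tr}\Xi)^{1/2}$ under both $\Pi$ and $\Pi^*$. The statement for $\Pi$ gives $\varrho-(\operatorname{tr}\Xi)^{1/2}\to0$ in probability. The statement for $\Pi^*$ gives $|\bar\beta-\beta|-(\operatorname{tr}\Xi)^{1/2}\to0$ in probability.

(d) Let $\Xi_l$ be the covariance matrix of the $l$th column under $\mathcal N_L$. The argument in (c) gives $|\bar\beta_l-\beta_l|-(\operatorname{tr}\Xi_l)^{1/2}\to0$ in probability. By Lemma 6, $\operatorname{tr}\Xi_l$ is bounded away from zero in probability.

Under $\mathcal N_L$, the variable $\sqrt r\,a^T\beta_l$ is normal with variance $ra^T\Xi_la$. As a function of $a$, this variance has mean $\operatorname{tr}\Xi_l$ and variance at most $2\operatorname{tr}\Xi_l^2$. So it too is bounded away from zero in probability.

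For every vector $x$, $E_a(\sqrt r\,a^Tx)^2=|x|^2$. Theorem 1 thus shows that the laws of $\sqrt r\,a^T\beta_l$ under $\Pi$ and $\Pi^*$ approach this normal law in $W_2$, in probability. The normal density is bounded in probability, so both laws also approach it in Kolmogorov distance. The $\Pi^*$-probability of the equal-tailed $\Pi$-interval therefore tends to $1-\zeta$ in probability. Its expectation is the coverage probability. □
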